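# Density Estimation in Batches: Polynomially Sublinear Samples and Query Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A density estimation data structure stores $k$ distributions on $n$ points and, given samples of an unknown distribution $p$, reports a stored distribution near $p$. Known polynomial-space data structures need either $\Omega(n)$ samples or $k^{1-o(1)}$ time per query, and this is unavoidable in the list-of-points model. We show that both resources can be reduced by polynomial factors when queries are answered in batches. If $k=n^r$ for an integer $r\ge3$, then for all $\gamma\in(0,1/2]$ and $\eta>0$ our data structure uses $\tilde O(n^\gamma)$ samples and $\tilde O(k^{1-\gamma+\eta})$ amortized time per query. Polynomial savings hold whenever $n^{1.01}\le k\le n^{O(1)}$. The stored distributions and the queries are arbitrary, and the $\ell_1$ error is at most $3\,\mathrm{OPT}+\varepsilon$. The proof makes a worst-case query look random to most of the data set, so that many queries can share one matrix–vector product.

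## 1 Introduction

Let $v_1,\dots,v_k$ be known distributions on $[n]$, which we may preprocess. A query consists of samples from an unknown distribution $p$, and must be answered by a stored distribution $\tilde v$ with

$$\|p-\tilde v\|_1\le C\cdot \mathrm{OPT}(p)+\varepsilon,\qquad \mathrm{OPT}(p)=\min_i\|p-v_i\|_1 .$$

The problem is *realizable* if $p$ is promised to be some $v_i$, and *agnostic* if there is no promise. Aamand et al. (2023), who introduced the data structure problem, call these cases proper and improper.

Each of the two main resources is easy to save on its own.

- **Few samples.** A sample of size $O(\varepsilon^{-2}\log k)$ gives $C=3$ (Yatracos, 1985; Devroye & Lugosi, 2001). No smaller factor is possible with a sample size independent of $n$ (Bousquet et al., 2019). The fastest algorithms with this guarantee take $O(k\varepsilon^{-2}\log k)$ time (Zou, 2026; Aamand et al., 2026).
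- **Little time.** With $O(n/\varepsilon^2)$ samples one can learn $p$ and pass it to a nearest neighbor data structure, whose query time is polynomially sublinear in $k$.

Aamand et al. (2023) asked whether one data structure can have both advantages. In the realizable case they obtained $O(n/\log^{1/4}k)$ samples and $\tilde O(n)+k^{1-1/\log^{1/4}k}$ time for constant $\varepsilon$. Aamand et al. (2024) obtained time $k^{1-\Omega(1/\log s)}$ from $n/s$ samples when every $v_i$ is uniform on half of the domain. They also proved that polynomial-space data structures in the *list-of-points* model, which covers locality-sensitive hashing, need time $k^{1-O(1/\log s)}$ even on random realizable instances. In that model, therefore, $o(n)$ samples force $k^{1-o(1)}$ time. The model charges each query separately, so amortization does not help within it.

**Our results.** We show that this tradeoff does not govern the amortized cost of density estimation. The statements below take $\varepsilon$ constant and $k\le n^{O(1)}$. All the upper bounds hold for arbitrary $v_i$ and in the agnostic case.

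- Our main result (Theorem 3.1) has polynomial preprocessing and achieves $C=3$. For any fixed integer $r\ge1$ and $\eta>0$, and any $m\le\sqrt n$, it answers a polynomially large batch of queries using $\tilde O(m)$ samples and time
$$\tilde O\Big(k^{\eta}\,\frac{k+n^r}{m^r}+nm\Big)$$
per query. For $k=n^r$ with $r\geq 3$, about $\sqrt n$ samples and about $\sqrt k$ time suffice.
- Smaller batches also give polynomial savings (Corollary 4.1). For example, if $k\ge n^4$ and $\gamma\le 1/2$, then $k$ queries with $\tilde O(n^\gamma)$ samples each can be answered with $C=3.1$ in total time $k^{2-\gamma/8+o(1)}$, *including* preprocessing.
- Batching is used only to speed up matrix–vector products. Any truly subquadratic data structure for such products over the integers would give polynomial savings for a single query (Corollary 4.2).
- The main result also holds for the Hellinger distance (Corollary 4.3). This addresses a question of Aamand et al. (2023) about other distances.

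We also show that $\min_r(k+n^r)/m^r$ is the limit of the pooling method that we use, already on random instances (Proposition 5.1).

**Related techniques.** Tensor powers, signed sums of vectors and fast matrix multiplication come from algorithms for the light bulb problem (Valiant, 2015; Karppa et al., 2018; Alman, 2019). Those algorithms assume that almost all pairs of inputs are nearly uncorrelated. Our main contribution is to create this property on worst-case instances. We do so with multiplicative weights over the domain, in the manner of Trevisan et al. (2009) and Hardt & Rothblum (2010). Our intermediate goal, Definition 1.1, is due to Bousquet et al. (2019). Kale et al. (2026) and Aamand et al. (2026) reach that goal in time nearly linear in $k$, also by comparing the hypotheses with an evolving estimate of $p$.

**Open questions.** Our unconditional time bounds are amortized, and the batch in Theorem 3.1 is a large polynomial whose degree grows as $\eta\to0$. This paper does not settle the cost of an isolated query. It also leaves open whether the exponent $1-\gamma$ is attainable for $\gamma>1/2$, and whether a different method can beat it.

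### 1.1 Preliminaries

Throughout, $n\le k\le n^{O(1)}$, $k$ is sufficiently large, and $\varepsilon\in(0,1)$ is a constant. The notation $\tilde O$ hides powers of $\log k$. "With high probability" means with probability $1-k^{-A}$ for any prescribed constant $A$. The query distributions are fixed independently of our random choices. Drawing a sample and performing real arithmetic, including exponentiation, take unit time. Our matrix products involve only $O(\log k)$-bit integers.

KL divergence uses natural logarithms, so Pinsker's inequality reads $\|w-q\|_1^2\le2\,\mathrm{KL}(w\|q)$.

**Definition 1.1.** A distribution $q$ on $[n]$ is an *$\varepsilon$-proxy* for $p$ if $\|q-v_i\|_1\le\|p-v_i\|_1+\varepsilon$ for every $i\in[k]$.

By the triangle inequality, a proxy satisfies $\|p-q\|_1\le2\,\mathrm{OPT}(p)+\varepsilon$. If also $\|q-\tilde v\|_1\le c\min_i\|q-v_i\|_1+\varepsilon$, then

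$$\|p-\tilde v\|_1\le(2+c)\,(\mathrm{OPT}(p)+\varepsilon).\tag{1}$$

Our proxies are explicit vectors, so $\tilde v$ can be found by ordinary nearest neighbor search. Appendix A derives the form we need.

**Theorem 1.2** (Kushilevitz et al., 2000; Har-Peled et al., 2012). *Given an explicit distribution $q$, one can find with high probability a stored $\tilde v$ with $\|q-\tilde v\|_1\le c\min_i\|q-v_i\|_1+\varepsilon$:*

*(a) for $c=1$, with $k^{O(1/\varepsilon^4)}$ preprocessing and $\tilde O(n)$ query time;*

*(b) for fixed $c>1$, with $\tilde O(nk+k^{1+1/c})$ preprocessing and $\tilde O(n+k^{1/c})$ query time.*

We also use three bounds on matrix multiplication.

**Theorem 1.3.**

*(a) (Lotti & Romani, 1983) For every $\eta>0$ there is an integer $t$ such that an $N\times N$ matrix can be multiplied by an $N\times N^t$ matrix in $O(N^{t+1+\eta})$ operations.*

*(b) (Le Gall, 2012) If $D\le N^{0.3}$, an $N\times D$ matrix can be multiplied by a $D\times N$ matrix in $N^{2+o(1)}$ operations.*

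*(c) (Coppersmith & Winograd, 1990) Two $N\times N$ matrices can be multiplied in $O(N^{2.38})$ operations.*

## 2 Motivating our algorithm

Consider first a random instance. Identify the domain with $[n/2]\times\{\pm1\}$. For $z\in\{\pm1\}^{n/2}$, let $v_z$ be uniform on the points $(j,z_j)$, and store $v_z$ for $k$ random vectors $z$. Given $m$ samples from $v_{z^*}$, let $u(j)$ be the empirical frequency of $(j,+1)$ minus that of $(j,-1)$. Then $\langle u,z^*\rangle=1$, while $|\langle u,z\rangle|$ is about $m^{-1/2}$ for the other stored $z$.

Passing to $u^{\otimes r}$ and $z^{\otimes r}$ widens this gap to $1$ versus $m^{-r/2}$. We can therefore add up the tensors of nearly $m^r$ queries, with random signs, and still see which hypotheses match one of them. We call such a set of queries a *pool*. Testing a pool takes one product of a fixed matrix, of size about $k\times n^r$, with a vector. When there are many pools, Theorem 1.3(a) reduces the cost of each product to about $k+n^r$. The cost per query is then about $(k+n^r)/m^r$.

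Three things go wrong on general instances.

1. **Correlations need not be small.** If the stored vectors agree on half of their coordinates, a typical score is $1/2$, and only constantly many queries fit in a pool. Centering repairs this example. In general, however, the data can have overlapping clusters at many scales, and an agnostic query need not belong to any of them.
2. **Small on average is not enough.** Even if each query has small scores on most hypotheses, a whole pool can have large scores on the same hypothesis. The pooled test then says nothing useful about that hypothesis.
3. **The $\ell_1$ distance is not an inner product.** The test that witnesses the distance from $v_i$ to a distribution $q$ is $\operatorname{sgn}(q-v_i)$. It depends on $q$, whereas all queries must share one matrix.

## 3 Main algorithm and proof intuition

Each query maintains an explicit guess $q$, initially uniform. The guess is a proxy if $q$ and $p$ nearly agree on the $k$ tests $\operatorname{sgn}(q-v_i)$. In each *round* we either certify this or find a guess that is closer to $p$ in KL divergence.

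For the first obstacle we use *calibration*. Given a set $I$ of tests, a query reweights $q$ into a distribution $w$ such that $w-p$ has correlation about $m^{-1/2}$ with a random test in $I$, in the sense of $2r$-th moments. This needs only a random sample of the tests. If $w$ is far from $q$, we prove that $w$ is a substantially better guess. Otherwise it suffices to test $w-p$, which now behaves like a query of the random instance.

For the second obstacle we use *sieving*. The pooled test never tries to find which query has a large score. It only clears the tests on which all scores are small, and in expectation these are at least half of $I$. Every query then calibrates afresh against the remaining tests. A badly violated test is never cleared. It therefore becomes a growing fraction of $I$, until calibration notices it.

For the third obstacle we attach to each point $x$ the rounded value of $q(x)$. The domain grows by a logarithmic factor, and on the new domain the tests do not depend on $q$.

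**Theorem 3.1.** *Fix an integer $r\ge1$ and $\eta>0$, and let $m\le\sqrt n$ be a positive integer. There are a data structure with $k^{O(1)}$ preprocessing time and space, and a batch size $B=k^{O(1)}$, with the following guarantee. Given $\tilde O(m)$ samples from each of $B$ arbitrary distributions $p_1,\dots,p_B$, it returns stored distributions $\tilde v_1,\dots,\tilde v_B$ such that, with high probability,*

$$\|p_b-\tilde v_b\|_1\le3\,\mathrm{OPT}(p_b)+\varepsilon\qquad\text{for all }b.$$

*The total query time is $B\cdot\tilde O\big(k^\eta(k+n^r)/m^r+nm\big)$.*

Taking $m=\lfloor n^\gamma\rfloor$ and $r=\lfloor\log_nk\rfloor$ gives the following bounds, each with $\tilde O(n^\gamma)$ samples.

| Number of hypotheses | Range of $\gamma$ | Time per query |
|---|---|---|
| $k=n^r$, $r\ge3$ an integer | $\gamma\le1/2$ | $\tilde O(k^{1-\gamma+\eta})$ |
| $k\ge n^3$ | $\gamma\le1/2$ | $\tilde O(k^{1-3\gamma/4+\eta})$ |
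| $k\ge n^{1.01}$ | $\gamma\le1/200$ | $\tilde O(k^{1-\gamma/2+\eta})$ |

Theorem 3.1 follows from a reduction that does not itself use fast matrix multiplication. Besides pooling $h$ queries, the reduction can group the hypotheses into *blocks* of size $g$. Theorem 3.1 needs only $g=1$.

**Theorem 3.2.** *Fix an integer $r\ge1$. Let $m\le n$, $g\le k$ and $h$ be positive integers with $gh\le m^r$.*

*Algorithm 1 takes $\tilde O(kn^r)$ time and stores $\tilde O(1)$ integer matrices of size $\lceil k/g\rceil\times D$, where $n^r\le D=\tilde O(n^r)$.*

*Given a pool of at most $h$ queries, Algorithm 3 draws $O(m\varepsilon^{-4}\log^4k)$ samples from each and, with high probability, returns an $\varepsilon$-proxy for each. It multiplies every stored matrix by at most one integer vector, in a fixed order, and all entries have $O(\log k)$ bits. Its remaining work is*

$$\tilde O\big(h(nm+m^r)+n^r+k/g\big).$$

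**Parameters.** For a sufficiently large constant $C_0$, set

$$L=\lceil C_0\ln k\rceil,\quad \kappa=\frac\varepsilon7,\quad \rho=\frac{\kappa}{27L\sqrt m},\quad M=\Big\lceil\frac{2L}{\rho^2}\Big\rceil,\quad R=\Big\lfloor\frac{14\ln n}{\kappa^2}\Big\rfloor+1 .$$

The set of *scales* is $\mathcal T=\{\rho,2\rho,4\rho,\dots\}\cap(0,1]$. It satisfies $|\mathcal T|+1\le L$. By duplicating hypotheses, which at most doubles $k$, we assume that $g$ divides $k$.

**Tests.** Let $\Gamma$ consist of $0$ and all numbers $(\kappa/n)(1+\kappa)^j\le1$ with $j=0,1,\dots$. Thus $|\Gamma|=\tilde O(1)$. For a distribution $q$, let $\bar q(x)$ be the largest element of $\Gamma$ not exceeding $q(x)$. Define $F_i\in\{\pm1\}^{[n]\times\Gamma}$ and $f_i^q\in\{\pm1\}^n$ by

$$F_i(x,\theta)=\operatorname{sgn}(\theta-v_i(x)),\qquad f_i^q(x)=F_i(x,\bar q(x)),$$

with $\operatorname{sgn}(0)=1$. For $a\in\mathbb R^n$, let $\operatorname{lift}_q(a)\in\mathbb R^{[n]\times\Gamma}$ have entry $a(x)$ at $(x,\bar q(x))$ and zeros elsewhere. Then

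$$\langle\operatorname{lift}_q(a),F_i\rangle=\langle a,f_i^q\rangle.\tag{2}$$

We set $D=(n|\Gamma|)^r$.

---

**Algorithm 1: Preprocessing**

1. Store $v_1,\dots,v_k$ and partition $[k]$ into blocks of size $g$.
2. For each triple (round, stage, trial) in $[R]\times[2L]\times[4L]$, draw fresh uniform signs $\xi_1,\dots,\xi_k$. Store the matrix that has one row $\sum_{i\in H}\xi_iF_i^{\otimes r}$ for each block $H$.

---

**Algorithm 2: Calibrate$(q,\hat p,I)$**

*Input:* explicit distributions $q,\hat p$ and a nonempty set $I\subseteq[k]$.

1. Set $G\leftarrow0\in\mathbb R^n$ and $\Lambda\leftarrow0$.
2. Begin a *pass*: set $w(x)\leftarrow q(x)e^{G(x)}/Z$, where $Z$ makes $w$ a distribution.
3. If $\langle w-\hat p,G\rangle>2\rho\Lambda$, perform $\mathrm{Step}(-G/\Lambda,\rho)$.
4. For each $\tau\in\mathcal T$ in increasing order, repeat $\lceil L(\tau/\rho)^{2r}\rceil$ times:
   - Draw $i$ uniformly from $I$.
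   - Let $\zeta$ be the mean of $f_i^q(X)-f_i^q(Y)$ over $\lceil8L/\tau^2\rceil$ independent pairs $X\sim\hat p$, $Y\sim w$.
   - If $|\zeta|>3\tau$, perform $\mathrm{Step}(\operatorname{sgn}(\zeta)f_i^q,\tau)$.
5. Return $w$.

$\mathrm{Step}(f,\tau)$ sets $G\leftarrow G+\tau f$ and $\Lambda\leftarrow\Lambda+\tau$, ends the current pass, and jumps to line 2. If the sum of $\tau^2$ over all steps ever exceeds $2\ln n$, the procedure gives up and returns $q$.

---

**Algorithm 3: Proxies for a pool**

*Input:* sample access to $p_1,\dots,p_h$. Initially every $q_b$ is uniform and every query is *unfinished*.

In each of $R$ rounds:

1. Mark all unfinished queries *live* and all blocks *pending*. For each live $b$, let $\hat p_b$ be the empirical distribution of $M$ fresh samples from $p_b$.
2. In each of $2L$ stages, let $I$ be the union of the pending blocks. If $I\ne\emptyset$:
   - (a) For each live $b$, compute $w_b\leftarrow\mathrm{Calibrate}(q_b,\hat p_b,I)$. If $\|w_b-q_b\|_1>\kappa$, set $q_b\leftarrow w_b$; this query is no longer live in this round.
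   - (b) For each $b$ that is still live, let $\hat w_b$ be the empirical distribution of $M$ fresh samples from $w_b$. Set $u_b=\operatorname{lift}_{q_b}(\hat w_b-\hat p_b)$.
   - (c) In each of $4L$ trials, draw fresh uniform signs $\sigma_b$ and compute $y=A\sum_{b\text{ live}}\sigma_bu_b^{\otimes r}$. Here $A$ is the matrix stored for this round, stage and trial.
   - (d) *Clear* each pending block $H$ with $|y(H)|<\kappa^r$ in all $4L$ trials. Cleared blocks are no longer pending.
3. Each query that is still live becomes *finished*, with output $q_b$.

---

In what follows, a probability is *negligible* if it is at most $k^{O(1)}e^{-L}$, with an exponent $O(1)$ that does not depend on $C_0$.

### 3.1 Auxiliary lemmas for calibration

The first lemma shows that the tests $f_i^q$ certify proxies. Both lemmas of this subsection are proved in Appendix B.

**Lemma 3.3.** *For all distributions $p,q$ and all $i$,*

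$$\|q-v_i\|_1\le\|p-v_i\|_1+\langle q-p,f_i^q\rangle+4\kappa .$$

Call $\hat\mu$ a *$q$-accurate* estimate of a distribution $\mu$ if $|\langle\hat\mu-\mu,f_i^q\rangle|\le\rho$ for every $i\in[k]$. By Hoeffding's inequality, the empirical distribution of $M$ fresh samples is $q$-accurate except with probability $2ke^{-L}$.

**Lemma 3.4.** *Algorithm 2 always takes $\tilde O(nm+m^r)$ time. Suppose that $q$ has full support, that $\mathrm{KL}(p\|q)\le\ln n$, and that $\hat p$ is a $q$-accurate estimate of $p$. Then, except with negligible probability, the output $w$ satisfies*

$$\text{(a)}\quad\frac1{|I|}\sum_{i\in I}\langle w-\hat p,f_i^q\rangle^{2r}\le L(8\rho)^{2r},$$

$$\text{(b)}\quad\mathrm{KL}(p\|w)\le\mathrm{KL}(p\|q)-\tfrac1{14}\|w-q\|_1^2 .$$

Part (b) is an approximate form of the Pythagorean inequality for information projections (Csiszár, 1975), and it is the reason for line 3. The usual analysis only shows that $1/\rho$ steps of size $\rho$ gain $\Omega(\rho)$ in divergence, although they might move $w$ by a constant. That would allow polynomially many rounds, each needing new samples.

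### 3.2 Auxiliary lemma for the pooled test

The next lemma is a variant of the random-sign estimator of Alon et al. (1999). It is proved in Appendix C.

**Lemma 3.5.** *Fix a stage and condition on everything that precedes its trials. For live $b$, write $a_{b,i}=\langle u_b,F_i\rangle$.*

*(a) Except with probability $ke^{-L}$, every block $H$ cleared in this stage has $|a_{b,i}|<\kappa$ for all $i\in H$ and all live $b$.*

*(b) Suppose that $\frac1{|I|}\sum_{i\in I}a_{b,i}^{2r}\le L(9\rho)^{2r}$ for every live $b$. Then, in expectation, at most half of the pending blocks remain pending.*

**Putting it all together.** Lemma 3.4(a) supplies the hypothesis of Lemma 3.5(b), so every block is cleared during a round. A query that stays live throughout the round has passed all $k$ tests, and Lemma 3.3 shows that its guess is a proxy. Every other unfinished query lowers $\mathrm{KL}(p_b\|q_b)$ by more than $\kappa^2/14$, which can happen fewer than $R$ times. This gives Theorem 3.2. Running many pools in lockstep turns their matrix–vector products into matrix products and gives Theorem 3.1. The full proofs are in Appendix D.

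## 4 Smaller batches and other distances

Other choices of $r$, $g$ and $h$ reduce the batch size. The results of this section are proved in Appendix E.

**Corollary 4.1.**

*(a) Let $k\ge n^4$ and $\gamma\in(0,1/2]$. Then $k$ queries, with $\tilde O(n^\gamma)$ samples each, can be answered with error $3.1\,\mathrm{OPT}+\varepsilon$ in total time $k^{2-\gamma/8+o(1)}$, including preprocessing.*

*(b) Let $k\ge n^3$ and $m,B\le n$. After polynomial preprocessing, $B$ queries with $\tilde O(m)$ samples each can be answered with error $3\,\mathrm{OPT}+\varepsilon$ in time $\tilde O\big((n/m)\,k\,B^{-0.62}\big)$ per query.*

*Both guarantees hold with high probability.*

By part (b), with $n^{1-o(1)}$ samples, a batch of size $k^\beta$ already gives a polynomial saving for any $\beta>0$.

For a single query, Theorem 3.2 is a reduction to the integer version of online matrix–vector multiplication (Henzinger et al., 2015).

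**Corollary 4.2.** *Suppose that, for some $\delta\in(0,1]$, every $N\times N$ matrix of $O(\log N)$-bit integers can be preprocessed in polynomial time so that its product with any vector of $O(\log N)$-bit integers takes $O(N^{2-\delta})$ time. Then for $k\ge n^2$, after polynomial preprocessing, a single query can be answered with high probability with error $3\,\mathrm{OPT}+\varepsilon$, using $\tilde O(n^{1-\delta/2})$ samples and $\tilde O(k^{1-\delta/8})$ time.*

Thus, extending the list-of-points lower bound to all data structures would require a nearly quadratic lower bound for integer matrix–vector products.

Only Lemma 3.3 and the final nearest neighbor search are specific to $\ell_1$. Replacing them gives the following.

**Corollary 4.3.** *Theorem 3.1 remains true when the error and $\mathrm{OPT}$ are measured in the Hellinger distance $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$.*

## 5 The limit of pooling

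Could features other than tensor powers allow larger pools? Return to the distributions $v_z$ of Section 2. Let $z,z'$ be independent and uniform, and let $X$ be the histogram of $\mathrm{Pois}(m)$ samples from $v_z$. A *score of dimension $D$* is a function $\Phi(X,z)=\langle\phi(X),\psi(z)\rangle$, where $\phi,\psi$ are arbitrary maps into $\mathbb R^D$ and $0<\mathbb E\,\Phi(X,z')^2<\infty$. Its signal-to-noise ratio is

$$\mathrm{SNR}(\Phi)=\frac{(\mathbb E\,\Phi(X,z))^2}{\mathbb E\,\Phi(X,z')^2}.$$

A randomly signed sum over $h$ queries and $g$ unrelated hypotheses has variance $gh\,\mathbb E\,\Phi(X,z')^2$. The expected score of a matching pair reaches the standard deviation of this sum only if $gh\le\mathrm{SNR}(\Phi)$. Merely writing the input and reading the output of the matrix–vector product costs $(D+k/g)/h$ per query.

**Proposition 5.1.** *Let $1\le m\le n/2$. Every score of dimension $D$ satisfies $\mathrm{SNR}(\Phi)\le e\,m^r+D(2m/n)^{r+1}$ for all integers $r\ge0$. Consequently, if $D\le k^{O(1)}$ and $gh\le\mathrm{SNR}(\Phi)$, then*

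$$\frac{D+k/g}{h}=\Omega\Big(\min_{r\ge1}\frac{k+n^r}{m^r}\Big).$$

The proof is in Appendix F. The proposition limits this one method and is not a lower bound for general algorithms. It shows that, up to the factor $k^\eta$, logarithmic factors and the term $nm$, Theorem 3.1 does as well on worst-case agnostic instances as such scores can do on random realizable ones.

## 6 Conclusion

In the amortized setting, density estimation admits polynomial savings in samples and query time at once. This holds for arbitrary distributions, with the same approximation factor as the best linear-time algorithms. The key step is that each query learns enough about $p$ for its remaining error to look random to most hypotheses, after which many queries can be checked together. The algorithm relies on asymptotically fast matrix multiplication, and we make no claim about its practical speed.

## A Omitted proof of Section 1.1

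*Proof of Theorem 1.2.* We use the parity sketch of Kushilevitz et al. Let $\beta=\varepsilon/(5c+5)$. Draw a Poisson process of rate $\beta$ on $[n]\times[0,1]$. Assign to a distribution $q$ the parity of the number of points $(x,t)$ with $t\le q(x)$. With high probability, computing this bit takes $\tilde O(n)$ time.

If $\|q-v\|_1=d\le2$, then the bits of $q$ and $v$ differ with probability

$$\tfrac12(1-e^{-2\beta d})\in[\beta d-4\beta^2,\ \beta d].$$

Take $O(\beta^{-4}\log k)$ independent bits. By Hoeffding's inequality, with high probability the fraction of bits on which $q$ and $v_i$ differ, divided by $\beta$, is within $5\beta$ of $\|q-v_i\|_1$ for every $i$. A $c$-approximate nearest sketch therefore gives the stated guarantee.

For (a), tabulate the nearest stored sketch of every bit string. For (b), use locality-sensitive hashing for the Hamming metric (Har-Peled et al., 2012). In dimension $\tilde O(1)$, it has preprocessing time $\tilde O(k^{1+1/c})$ and query time $\tilde O(k^{1/c})$. ∎

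## B Omitted proofs of Section 3.1

*Proof of Lemma 3.3.* For every $x$ we have $0\le q(x)-\bar q(x)\le\kappa/n+\kappa q(x)$. Hence $\|q-\bar q\|_1\le2\kappa$. Writing $f=f_i^q$,

$$\|q-v_i\|_1\le\|\bar q-v_i\|_1+2\kappa=\langle\bar q-v_i,f\rangle+2\kappa\le\langle q-v_i,f\rangle+4\kappa .$$

Finally, $\langle q-v_i,f\rangle\le\langle q-p,f\rangle+\|p-v_i\|_1$. ∎

*Proof of Lemma 3.4.* Write $f_i=f_i^q$. These tests stay fixed during the call.

**Running time.** We compute $\bar q$ once, after which each value $f_i(x)$ takes constant time. Lines 2 and 3 take $O(n)$ time, including the prefix sums used to sample from $w$ and $\hat p$. A uniform element of $I$ is obtained by choosing a pending block and a position in it.

Line 4 spends $\tilde O(\tau^{2r-2}\rho^{-2r})$ time at scale $\tau$, and this bound is nondecreasing in $\tau$. A pass that ends in a step of size $\tau$ therefore costs

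$$\tilde O(n+\tau^{2r-2}\rho^{-2r})\le\tau^2\cdot\tilde O(n\rho^{-2}+\rho^{-2r}+\rho^{-4}).$$

Here we used $\rho\le\tau\le1$, and the term $\rho^{-4}$ covers the case $r=1$. The values $\tau^2$ sum to at most $2\ln n+1$, and the final pass costs $\tilde O(n+\rho^{-2r})$. Since $\rho^{-2}=\tilde O(m)$ and $m\le n$, the total is $\tilde O(nm+m^r)$.

**Random events.** Call $i\in I$ *$\tau$-large* in a given pass if $|\langle\hat p-w,f_i\rangle|>4\tau$. We exclude two kinds of event.

- An estimate $\zeta$ at scale $\tau$ differs from $\langle\hat p-w,f_i\rangle$ by more than $\tau$. Given the past, this has probability at most $2e^{-L}$ by Hoeffding's inequality.
- More than a $(\rho/\tau)^{2r}$ fraction of $I$ is $\tau$-large, but the pass completes scale $\tau$ without drawing a $\tau$-large index. Given the past, this has probability at most $e^{-L}$.

By the running time bound there are $k^{O(1)}$ such events, so their union is negligible. Assume that none occurs.

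**Every step makes progress.** Let $\mathcal F$ be the convex hull of $\{\pm f_i:i\in[k]\}$. By induction, $G\in\Lambda\mathcal F$ at all times, and every step uses some $f\in\mathcal F$. Since $\hat p$ is $q$-accurate,

$$|\langle\hat p-p,f\rangle|\le\rho\qquad\text{for all }f\in\mathcal F.\tag{3}$$

Every $\mathrm{Step}(f,\tau)$ has $\langle\hat p-w,f\rangle>2\tau$. In line 3 this is the condition being tested. In line 4 it follows from $|\zeta|>3\tau$ and the accuracy of $\zeta$. By (3), $\langle p-w,f\rangle\ge\tau$.

Let $w'\propto we^{\tau f}$ be the distribution after the step. Since $|f|\le1$, Hoeffding's lemma gives

$$\mathrm{KL}(p\|w)-\mathrm{KL}(p\|w')=\tau\langle p,f\rangle-\ln\mathbb E_{w}\,e^{\tau f}\ge\tau\langle p-w,f\rangle-\frac{\tau^2}2\ge\frac{\tau^2}2 .\tag{4}$$

Thus $\sum\tau^2\le2\,\mathrm{KL}(p\|q)\le2\ln n$. The procedure does not give up, and it returns in line 5.

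**Part (a).** Drawing a $\tau$-large index at scale $\tau$ causes a step, and the final pass has no step. Hence, for the returned $w$ and every $\tau\in\mathcal T$, at most a $(\rho/\tau)^{2r}$ fraction of $I$ is $\tau$-large.

Each value $|\langle\hat p-w,f_i\rangle|$ is at most $2$, and the largest scale exceeds $1/2$. So each value lies in $[0,4\rho]$ or in $(4\tau,8\tau]$ for some $\tau\in\mathcal T$. It follows that

$$\frac1{|I|}\sum_{i\in I}\langle w-\hat p,f_i\rangle^{2r}\le(4\rho)^{2r}+\sum_{\tau\in\mathcal T}(8\tau)^{2r}\Big(\frac\rho\tau\Big)^{2r}\le L(8\rho)^{2r}.$$

**Part (b).** For the final values of $w,G,\Lambda,Z$, put

$$\Delta=\mathrm{KL}(p\|q)-\mathrm{KL}(p\|w)=\langle p,G\rangle-\ln Z .$$

Every step has size at least $\rho$, so (4) gives $\Delta\ge\frac12\sum\tau^2\ge\rho\Lambda/2$. Line 3 caused no step in the final pass. Together with (3), this gives $\langle w-p,G\rangle\le3\rho\Lambda\le6\Delta$. Therefore

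$$\mathrm{KL}(w\|q)=\langle w,G\rangle-\ln Z=\Delta+\langle w-p,G\rangle\le7\Delta .$$

Pinsker's inequality yields $\|w-q\|_1^2\le14\Delta$. ∎

## C Omitted proof of Section 3.2

*Proof of Lemma 3.5.* The pool has not used the matrices of this stage before, so their signs are independent of the conditioning. In one trial,

$$y(H)=\sum_{b\text{ live}}\sigma_b\sum_{i\in H}\xi_i\,a_{b,i}^{\,r}.$$

(a) For all reals $s,t$ we have $\max(|s+t|,|s-t|)\ge|t|$. Suppose that $|a_{b,i}|\ge\kappa$ for some live $b$ and some $i\in H$. With probability at least $1/2$ over $\xi_i$, the inner sum for $b$ has absolute value at least $\kappa^r$. Given this, $|y(H)|\ge\kappa^r$ with probability at least $1/2$ over $\sigma_b$. The trials are independent, so $H$ is cleared with probability at most $(3/4)^{4L}\le e^{-L}$. A union bound over the blocks proves (a).

(b) The products $\sigma_b\xi_i$ are orthonormal, so $\mathbb E\,y(H)^2=\sum_b\sum_{i\in H}a_{b,i}^{2r}$. Apply Markov's inequality to each trial and sum over trials and pending blocks. The expected number of blocks that remain pending is at most

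$$\frac{4L}{\kappa^{2r}}\sum_{b\text{ live}}\sum_{i\in I}a_{b,i}^{2r}\le4L^2h|I|\Big(\frac{9\rho}\kappa\Big)^{2r}=\frac{|I|}g\cdot\frac{4L^2gh}{(9L^2m)^r}\le\frac49\cdot\frac{|I|}g .$$

The last step uses $gh\le m^r$. The number of pending blocks is $|I|/g$, which proves (b). ∎

## D Proofs of Theorems 3.2 and 3.1

*Proof of Theorem 3.2.*

**Resources.** Each of the $8RL^2=\tilde O(1)$ matrices is built in $O(kD)$ time and has integer entries of magnitude at most $g$. Each query uses at most $RM=O(m\varepsilon^{-4}\log^4k)$ samples from $p_b$. All other samples are drawn from explicit distributions.

The vector $Mu_b$ is integral and has at most $2M$ nonzero entries. Hence $M^r\sum_b\sigma_bu_b^{\otimes r}$ is an integer vector with $O(\log k)$-bit entries, and it can be formed in $O(D+h(2M)^r)$ time. We multiply by this vector and rescale the result. Reading $y$ and updating the pending blocks take $O(k/g)$ time. Adding the cost of calibration from Lemma 3.4, and summing over $\tilde O(1)$ stages and trials, gives the time bound.

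**Good executions.** Call an execution *good* up to a given moment if, so far:

1. every $\hat p_b$ and every $\hat w_b$ was a $q_b$-accurate estimate of $p_b$ and $w_b$, respectively, when it was drawn;
2. every call to Calibrate has satisfied both conclusions of Lemma 3.4;
3. every stage has satisfied the conclusion of Lemma 3.5(a).

In a good execution, the hypotheses of Lemma 3.4 hold at the next call. Indeed, reweighting preserves full support. The divergence $\mathrm{KL}(p_b\|q_b)$ starts at no more than $\ln n$ and never increases, by Lemma 3.4(b). Finally, $q_b$ does not change while $b$ remains live, so $\hat p_b$ remains $q_b$-accurate.

Each condition therefore fails with negligible probability given a good past. There are $k^{O(1)}$ conditions, so the whole execution is good except with negligible probability.

**All blocks are cleared.** Fix a round. Let $N_t$ be the number of pending blocks after stage $t$. Let $\mathcal G_t$ be the event that the execution is good just before the trials of stage $t$, and let $\mathcal G_0$ be the sure event. By (2),

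$$a_{b,i}=\langle\hat w_b-\hat p_b,f_i^{q_b}\rangle .$$

On $\mathcal G_t$, if $I\neq\emptyset$, Lemma 3.4(a), the accuracy of $\hat w_b$ and Minkowski's inequality give

$$\Big(\frac1{|I|}\sum_{i\in I}a_{b,i}^{2r}\Big)^{1/(2r)}\le8\rho L^{1/(2r)}+\rho\le9\rho L^{1/(2r)}$$

for every live $b$. By Lemma 3.5(b) and $\mathcal G_t\subseteq\mathcal G_{t-1}$,

$$\mathbb E[N_t\mathbf 1_{\mathcal G_t}]\le\tfrac12\,\mathbb E[N_{t-1}\mathbf 1_{\mathcal G_{t-1}}].$$

Thus the probability that the execution is good and a block survives all $2L$ stages is at most $k4^{-L}$. From now on, assume that the execution is good and that every round clears every block. For large $C_0$ this holds with high probability.

**Finished queries have proxies.** Suppose that $b$ stays live throughout a round. Fix $i$, write $f=f_i^{q_b}$, and consider the stage in which the block of $i$ is cleared. With $w_b$ and $\hat w_b$ taken from that stage,

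$$\begin{aligned}|\langle q_b-p_b,f\rangle|&\le\|q_b-w_b\|_1+|\langle w_b-\hat w_b,f\rangle|+|a_{b,i}|+|\langle\hat p_b-p_b,f\rangle|\\&\le\kappa+\rho+\kappa+\rho\le3\kappa .\end{aligned}\tag{5}$$

Lemma 3.3 now gives $\|q_b-v_i\|_1\le\|p_b-v_i\|_1+7\kappa$ for every $i$, and $7\kappa=\varepsilon$.

**Every query finishes.** If an unfinished query does not finish in a round, then $q_b$ is replaced by some $w_b$ with $\|w_b-q_b\|_1>\kappa$. By Lemma 3.4(b), $\mathrm{KL}(p_b\|q_b)$ drops by more than $\kappa^2/14$. Since $R\kappa^2/14>\ln n$, this cannot happen in all $R$ rounds. ∎

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $g=1$, $h=m^r$ and accuracy $\varepsilon/3$. Put $N=\max(k,D)=\tilde O(k+n^r)$. Since $N=k^{O(1)}$, there is a constant $\eta'>0$ with $N^{\eta'}\le k^\eta$. Take $t$ from Theorem 1.3(a) for $\eta'$, and set $B=hN^t$.

Split the batch into $N^t$ pools and run Algorithm 3 on all of them in lockstep. For each stored matrix, collect the vectors of all pools as columns, using a zero column for a pool that skips the stage. After padding with zeros, this is a product of an $N\times N$ matrix and an $N\times N^t$ matrix. It costs $O(N^{1+\eta'})$ per pool. The time per query is therefore

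$$\tilde O\Big(k^\eta\,\frac{k+n^r}{m^r}+nm+m^r\Big).$$

Since $m\le\sqrt n$, we have $m^r\le n^r/m^r$, and the last term is absorbed.

Each pool sees exactly the execution it would see alone. For large $C_0$, a union bound over the polynomially many pools shows that all outputs are $\varepsilon/3$-proxies with high probability. Pass each proxy to an independently built data structure from Theorem 1.2(a), with accuracy $\varepsilon/3$. This takes $\tilde O(n)$ time per query. By (1) with $c=1$, the error is at most $3\,\mathrm{OPT}(p_b)+\varepsilon$. ∎

## E Omitted proofs of Section 4

In each proof we run the pools in lockstep and finish with nearest neighbor search, rescaling $\varepsilon$ by a constant.

*Proof of Corollary 4.1.* (a) Take $m=\lfloor n^\gamma\rfloor$, $r=\lfloor\frac14\log_nk\rfloor$, $g=1$ and $h=m^r$. Then $k^{1/8}\le n^r\le k^{1/4}$, so $h=\Omega(k^{\gamma/8})$ and $h\le k^{1/8}$. There are $N=\lceil k/h\rceil\ge k^{7/8}$ pools, and $D=\tilde O(k^{1/4})\le N^{0.3}$.

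Each product of a $k\times D$ matrix and a $D\times N$ matrix splits into at most $h$ products covered by Theorem 1.3(b). It costs $hN^{2+o(1)}\le k^{2-\gamma/8+o(1)}$. Preprocessing and the remaining work in Theorem 3.2 cost

$$\tilde O\big(kn^r+k(nm+m^r)+k^2/h\big)=\tilde O(k^{11/8}+k^2/h).$$

Theorem 1.2(b) with $c=1.1$ adds $\tilde O(k^{21/11+1/11})=\tilde O(k^{2})$ only if applied naively by linear scan; using its stated bounds, preprocessing and all $k$ searches cost $\tilde O(nk+k^{1+1/1.1})=\tilde O(k^{21/11})$. Since $21/11<2-1/16\le2-\gamma/8$, the total time is as claimed. By (1), the approximation factor is $3.1$.

(b) Take $r=1$, $g=m$ and $h=1$. Both dimensions of the stored matrices are at least $B$. Cut them into $B\times B$ tiles and apply Theorem 1.3(c). The cost per query is

$$\tilde O\Big(\frac{k}{mB}\cdot\frac nB\cdot\frac{B^{2.38}}B\Big)=\tilde O\Big(\frac nm\,k\,B^{-0.62}\Big).$$

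This dominates the remaining cost $\tilde O(nm+k/m)$, because $nm\le k/n$ and $B\le n$. Finish with Theorem 1.2(a). ∎

*Proof of Corollary 4.2.* Take $m=\lceil n^{1-\delta/2}\rceil$, $r=\lfloor\frac12\log_nk\rfloor$, $g=m^r$ and $h=1$. Then $k^{1/4}\le n^r\le\sqrt k$ and $k/g\ge n^r$. Cut each stored matrix into $n^r\times n^r$ tiles and preprocess every tile. One product costs

$$\tilde O\Big(\frac k{m^r}\,n^{r(1-\delta)}\Big)\le\tilde O(k\,n^{-r\delta/2})\le\tilde O(k^{1-\delta/8}).$$

This bound also covers $k/g$. The other terms are $nm=O(k^{1-\delta/4})$ and $m^r+n^r=O(\sqrt k)$. Finish with Theorem 1.2(a). ∎

*Proof of Corollary 4.3.* The proof of (5) uses only $|F_i|\le1$, and it works for any constant $\kappa\in(0,1)$. The resource bounds also hold if the values of $F_i$ are tabulated multiples of $1/\lceil1/\kappa\rceil$, since we can clear denominators. We may therefore change the tests.

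Let $\beta\in(0,1)$ be a small constant, set $\kappa=\beta^3/9$, and define

$$\varphi_{i,x}(t)=\beta\Big(\sqrt{t+\beta^2v_i(x)}-\sqrt{v_i(x)}\Big)^2,\qquad\Psi_i(q)=\sum_x\varphi_{i,x}(q(x)).$$

Each $\varphi_{i,x}$ is convex on $[0,1]$, with derivative in $[\beta-1,\beta]$. Let $F_i(x,\theta)$ be $\varphi_{i,x}'(\theta)$ rounded toward zero to a multiple of $1/\lceil1/\kappa\rceil$. Convexity, the bound $\|q-\bar q\|_1\le2\kappa$ and the rounding error give

$$\Psi_i(q)\le\Psi_i(p)+\langle\bar q-p,\nabla\Psi_i(\bar q)\rangle+2\kappa\le\Psi_i(p)+\langle q-p,f_i^q\rangle+6\kappa .$$

By (5), the output $q$ satisfies $\Psi_i(q)\le\Psi_i(p)+\beta^3$ for all $i$.

For every distribution $\mu$,

$$\Big|\sqrt{\Psi_i(\mu)/\beta}-d_H(\mu,v_i)\Big|\le\big\|\sqrt{\mu+\beta^2v_i}-\sqrt\mu\big\|_2\le\beta .$$

Hence $d_H(q,v_i)\le d_H(p,v_i)+3\beta$ for all $i$.

Now find a $(1+\beta)$-approximate Euclidean nearest neighbor of $\sqrt q$ among the vectors $\sqrt{v_i}$. This takes polynomial preprocessing and $\tilde O(n)$ query time (Har-Peled et al., 2012). Since $d_H$ is a metric bounded by $\sqrt2$, the argument for (1) gives error $3\,\mathrm{OPT}+O(\beta)$. Choose $\beta$ to be a small multiple of $\varepsilon$. ∎

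## F Omitted proof of Section 5

*Proof of Proposition 5.1.* After a change of basis, $\Phi(X,z)=\sum_{j\le d}\phi_j(X)\psi_j(z)$, where $d\le D$ and the $\psi_j$ are orthonormal under the uniform distribution. Then $\mathbb E\,\Phi(X,z')^2=\sum_j\mathbb E\,\phi_j^2$. Define $(T\psi)(X)=\mathbb E[\psi(z)\mid X]$. By Cauchy–Schwarz,

$$\mathrm{SNR}(\Phi)\le\sum_j\mathbb E\,(T\psi_j)^2 .$$

The sample reveals each coordinate of $z$ independently with probability $\theta=1-e^{-2m/n}\le2m/n$. The set $W$ of revealed coordinates is independent of $z$. For the character $\chi_S(z)=\prod_{a\in S}z_a$ we have $T\chi_S=\chi_S(z)\mathbf 1[S\subseteq W]$. These functions are orthogonal, with squared norms $\theta^{|S|}$. Thus

$$\mathrm{SNR}(\Phi)\le\sum_Sc_S\,\theta^{|S|},\qquad c_S=\sum_j\big(\mathbb E[\psi_j\chi_S]\big)^2 .$$

Bessel's inequality gives $c_S\le1$, and Parseval's identity gives $\sum_Sc_S\le D$. The sets with $|S|\le r$ contribute at most

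$$\sum_{a\le r}\binom{n/2}a\theta^a\le\sum_{a\le r}\frac{m^a}{a!}\le e\,m^r.$$

The other sets contribute at most $D\theta^{r+1}$. This proves the first claim.

For the second claim, choose $r=O(1)$ with $n^r\le D<n^{r+1}$. Then

$$\frac{D+k/g}h\ge\frac{D+k}{\mathrm{SNR}(\Phi)}\ge\frac12\min\Big\{\frac{D+k}{e\,m^r},\ \frac{D+k}{D(2m/n)^{r+1}}\Big\}\ge\frac12\min\Big\{\frac{k+n^r}{e\,m^r},\ \frac{k+n^{r+1}}{(2m)^{r+1}}\Big\}.$$

If $r=0$, note that $k+1\ge\frac12(k+n)/m$. In all cases the right side is $\Omega\big(\min_{r\ge1}(k+n^r)/m^r\big)$. ∎
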